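# PLUM: Perturbed-Leader Uncertainty Masking with Resolution-Free, Near-Minimax Trusted Area for Hölder Error Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal trust mask marks the part of a super-resolved field on which the worst local error is controlled. Online calibration can maintain this control under drift, but so can the empty mask. We determine how much area a valid method can keep. We propose *PLUM* (Perturbed-Leader Uncertainty Masking), a randomized method computed by minimum cuts. On every stream, with feedback delayed by $d$ days, its running average risk never exceeds the target $\alpha$. Now fix $\alpha$, suppose the error fields are $\beta$-Hölder on a $D$-dimensional cube with a fixed known constant, and suppose the stream does not react to the masks. Consider any rule that makes a separate decision for each pixel and each of $L$ uncertainty bins, and that overspends its risk budget by at most a known amount $B$. Over $T$ days, the expected average area of PLUM falls short of this rule's by at most $O((Ld/T)^{\beta/D}\log^2T+\sqrt{B/T})$. The bound is independent of the image resolution and assumes nothing about the uncertainty scores. For Lipschitz errors in the plane, it is $T^{-1/2}$ up to logarithms. For $L\ge2$ and $B\ge\alpha(d-1)$, no valid method improves it by more than the logarithmic factor. For masks that ignore the score, the optimal exponent is $\min\{1/2,\beta/(D-\beta)\}$.

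## I. Introduction

Super-resolution (SR) supplies fine-scale geophysical fields from coarse observations, and its users need to know where the output can be relied on. Conformal Mask Calibration (CMC) [1] applies conformal risk control [2] to a threshold on an uncertainty map, so that the largest error among trusted pixels is small in expectation. CARM [3] moves this threshold online, in the manner of adaptive conformal inference [4], to cope with drift and delayed references. Neither method guarantees that the mask is large. In the main experiment of [3], adaptation lowers the trusted area from 57.51% to 41.73% at $\alpha=0.10$. That paper names better uncertainty rankings and explicit risk–coverage objectives as directions for future work.

Efficiency guarantees exist in neighboring settings. Srinivas [5] treats intervals on the line. Liu [6] determines the cost of a hard running coverage constraint for i.i.d. data. Yeh et al. [7] obtain regret bounds for online risk control with convex losses or a scalar monotone parameter, against comparators that exceed the target on $o(T)$ rounds. Spatially varying calibration appears in [8], [9], and minimum cuts produce compact conformal sets offline in [10]. The closest algorithmic work is online submodular minimization [11], which applies because a maximum over a mask is submodular. Its regret grows as the square root of the number of pixels. The resulting guarantee is empty until there are more days than pixels, and it worsens as the SR output becomes finer.

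We remove this dependence on resolution. The obstacle is that thresholding an arbitrary score can produce an arbitrary set, and a single stray pixel can determine its risk even when the error field is smooth. PLUM uses a heavy-tailed perturbation under which large parts of a mask are stable. It then applies an area-preserving rounding that suppresses small, isolated parts. The risk saved by the rounding cancels the instability of those parts.

Our contributions are the following.

1) PLUM is valid at every time on every stream. For Hölder error fields, it competes at a resolution-free rate with all per-pixel rules of bounded overspending, including rules that change at unknown times (Theorem 1).

2) For score-free masks, we prove a rate with a phase transition at $\beta=D/3$. It comes from the fact that an optimal mask has few holes at each scale (Theorem 2).

3) For $B\ge\alpha(d-1)$, we prove lower bounds for all valid methods. They match Theorem 1 up to $\log^2T$ when $L\ge2$, and match Theorem 2 up to constants when $\beta\ne D/3$ (Theorem 3).

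## II. Problem Setup and Motivation

Let $\Omega=[0,1)^D$ with $D\ge2$, and write $|M|$ for Lebesgue measure. An image is a piecewise constant function on $\Omega$. All fields and masks are Borel, and all random quantities are assumed measurable.

On day $t\le T$, the SR output has a local distortion $e_t:\Omega\to[0,1]$. Its uncertainty score is quantized into a bin map $u_t:\Omega\to[L]=\{1,\dots,L\}$. The method sees $u_1,\dots,u_t$ and $e_1,\dots,e_{t-d}$, where $d\ge1$, and issues a mask $M_t\subseteq\Omega$. As in [1], [3], the risk is

$$r_t(M)=\sup_{p\in M}e_t(p),\qquad r_t(\emptyset)=0 .$$

Fix $\alpha\in(0,1/2]$. A method is *valid* if

$$\sum_{i\le t}r_i(M_i)\le\alpha t\qquad\text{for all }t\le T, \tag{1}$$

for every stream and every outcome of its randomization.

**Per-pixel rules.** A *rule* is a Borel set $A\subseteq\Omega\times[L]$. It issues the mask $M_t(A)=\{p:(p,u_t(p))\in A\}$. Rules include every global threshold on the quantization grid, every choice of one such threshold per pixel, and every fixed region.

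A global threshold can be far worse than the best rule, even when the score is the true error variance. Divide $\Omega$ into a strip of area $\delta$, an adjacent buffer of area $\delta$, and a main region. With probability $\alpha$, the error equals one on the whole main region and tapers to zero across the buffer. Otherwise it vanishes on both. Every day, one of $k$ disjoint patches in the strip, chosen uniformly, carries a bump of height one.

For large $k$, the variance is smaller in the strip than in the main region. Any threshold that admits the main region therefore has risk one, so even a randomized threshold with mean risk at most $\alpha$ keeps area at most $\alpha+2\delta$. The main region alone has mean risk $\alpha$ and area $1-2\delta$.

**References.** A *reference* is a deterministic sequence $\Pi_1,\dots,\Pi_T$ of finitely supported distributions over rules. Let $r_t^*$ and $c_t^*$ be the $\Pi_t$-averages of $r_t(M_t(A))$ and $|M_t(A)|$. The reference has $S$ *regimes* if $[T]$ splits into at most $S$ intervals on which $\Pi_t$ is constant. It has *credit* $B$ if some process $V_t\in[0,B]$, adapted to the filtration $\mathcal F_t$ of the stream, satisfies

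$$\mathbb E[r_t^*+V_t\mid\mathcal F_{t-1}]\le\alpha+V_{t-1}. \tag{2}$$

This is our meaning of overspending by at most $B$. For independent days, and in particular for deterministic streams, it suffices that $\sum_{t\in I}(\mathbb Er_t^*-\alpha)\le B$ on every interval $I$. To see this, take $V_t=\max_{t\le t'\le T}\sum_{t<i\le t'}(\mathbb Er_i^*-\alpha)$. Thus a rule with mean risk at most $\alpha$ needs $B=0$ on an i.i.d. stream. For independent days with a seasonal law, a rule that meets the target over a year needs at most one year of budget. Some restriction of this kind is known to be necessary in constrained online learning [7], [12], and windowed versions appear in [13].

We measure lost area by

$$\mathrm{Gap}=\frac1T\,\mathbb E\sum_{t=1}^T\big(c_t^*-|M_t|\big).$$

**Assumption 1** (used only for the area bounds).

(A1) The stream is independent of the method's randomization.

(A2) For given $\Lambda\ge1$ and $\beta\in(0,1]$, each $e_t$ oscillates by at most $\Lambda2^{-\beta j}$ on every dyadic cube of *depth* $j$, that is, of side $2^{-j}$.

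Condition (A2) holds if $|e_t(p)-e_t(p')|\le\Lambda\|p-p'\|_\infty^\beta$. It also holds for samples of such a field on a dyadic grid of any resolution. Throughout, write

$$q=\frac D\beta,\qquad \varepsilon_j=\frac{\Lambda2^{-\beta j}}{\alpha},\qquad K=\Big(\frac\Lambda\alpha\Big)^{q},\qquad N_j=2^{Dj}=K\varepsilon_j^{-q},\qquad \chi=\frac{SKLd}{T}.$$

Roughly $K$ patches, on each of which the error varies by $\alpha$, cover the domain. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $D$ and $\beta$.

## III. Our Method

**Pricing the risk.** Let $R_t=\sum_{i\le t}(\alpha-r_i(M_i))$ be the unspent budget, with $R_t=0$ for $t\le0$. Put $W=\sqrt{\alpha(B+d)T}$, and let $\operatorname{clip}$ denote projection onto $[0,1]$. On day $t$, PLUM sets

$$\pi_t=\operatorname{clip}\Big(\frac{R_{t-d}-d}{W}\Big),\qquad \lambda_t=\frac1\alpha\operatorname{clip}\Big(2-\frac{R_{t-d}-d}{W}\Big). \tag{3}$$

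A learner proposes a mask $\hat M_t$. PLUM issues it with probability $\pi_t$ and issues $\emptyset$ otherwise. As in virtual-queue methods [14], the learner is trained on a priced loss:

$$\ell_t(M)=\sup_Mg_t-\pi_t|M|,\qquad g_t=\pi_t\lambda_te_t .$$

We have $0\le g_t\le\varepsilon_0$. Under (A2), $g_t$ oscillates by at most $\pi_t\varepsilon_j$ on cubes of depth $j$.

**The table learner.** We first describe a learner for $n$ rounds without delay. If $n<L$, it proposes $\emptyset$. Otherwise let $J$ be the largest integer with $LN_J\le n$, and put

$$N=N_J,\qquad H=DJ+1,\qquad s=Hn\varepsilon_J/L,\qquad\kappa=8H/s .$$

Call the cubes of depth $J$ *cells*. At the start, draw a point $p_Q$ uniformly and independently from each cell $Q$. An *item* is a pair $(Q,l)$ of a cell and a bin. A *table* $a$ is a set of items. Its mask is

$$M_t(a)=\bigcup\{Q:(Q,u_t(p_Q))\in a\},$$

and we write $\ell_t(a)=\ell_t(M_t(a))$.

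In each round, draw fresh independent standard exponentials $E_x,E_x'$ for every item $x$, and draw $\zeta$ uniformly from $[0,s]$. Set

$$\eta_x=\frac{1+NE_x'}{s},\qquad Z_x=\frac{E_x}{\eta_x},\qquad P(a)=\sum_{x\in a}\Big(Z_x+\frac\zeta N\Big). \tag{4}$$

The perturbed leader [15] is the table $a_t$ that maximizes $P-\sum_{i<t}\ell_i$.

The learner then rounds $M=M_t(a_t)$. For a cube $Q$ of depth $j\in[J]$, let

$$\omega_Q=\min\Big\{1,\frac{\kappa\varepsilon_{j-1}}{|M\cap Q|}\Big\},$$

with $\omega_Q=1$ if $M\cap Q=\emptyset$. Start from $f_{J+1}=\mathbf 1_M$. For $j=J,\dots,1$, define on each cube $Q$ of depth $j$

$$f_j=\omega_Q\frac{|M\cap Q|}{|Q|}+(1-\omega_Q)f_{j+1}. \tag{5}$$

The proposal is $\{f_1>\xi\}$, where $\xi$ is a single fresh uniform variable on $[0,1)$.

**The hole learner.** When $L=1$, a different learner is sharper. Let $\gamma_0=\min\{1/2,1/(q-1)\}$. If $n<K$, the learner proposes $\emptyset$. Otherwise let $J$ be the least integer with $\varepsilon_J\le(K/n)^{\gamma_0}$, and put

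$$\nu_j=\min\{1,\varepsilon_{j-1}\},\qquad s_j=\sqrt{n\varepsilon_{j-1}/N_j},\qquad\Theta=\sum_{j=0}^J\nu_j\sqrt{n\varepsilon_{j-1}N_j}.$$

If $\Theta>n/2$, it again proposes $\emptyset$.

In the remaining case, an action $a$ is a family of disjoint dyadic cubes of depth at most $J$, called *holes*. Its mask $M(a)$ is the complement of their union. A cube of depth at most $J$ is *alive* if it lies in no hole. Define

$$\rho_t(a)=\max_{Q\text{ alive}}\ \inf_Qg_t,\qquad\tilde\ell_t(a)=\rho_t(a)-\pi_t|M(a)|,\qquad P(a)=\zeta|M(a)|-\sum_{Q\in a}Z_Q ,$$

where an empty maximum is zero. Here $\zeta$ is uniform on $[0,\sqrt n]$, and $Z_Q$ is exponential with mean $s_j$ at depth $j$. All are drawn independently in each round. The learner proposes $M(a_t)$, where $a_t$ maximizes $P-\sum_{i<t}\tilde\ell_i$.

**Delay and regime changes.** Following [16], PLUM runs one copy of the following procedure on each residue class of days modulo $d$. Each copy therefore receives its feedback before its next round. Its horizon is padded with zero losses to the least power of two $n_0\ge\max\{1,T/d\}$.

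Within a copy, we use the segment-tree aggregation of Pasteris et al. [17]. Every dyadic interval of rounds runs a fresh learner whose horizon is the length of the interval. An interval longer than one round uses two-expert Hedge [18] to choose randomly between its learner's proposal and the output of its current half. The output of the root is $\hat M_t$.

PLUM uses $T,\alpha,d,B,\Lambda,\beta$, but needs neither $S$ nor the change times.

**Theorem 1** (Resolution-free trusted area). *PLUM with the table learner is valid. Under Assumption 1, every reference with $S$ regimes and credit $B$ satisfies*

$$\mathrm{Gap}\lesssim\chi^{\beta/D}\log^2(2T)+\sqrt{\frac B{\alpha T}} .$$

*Apart from reading the fields and writing the mask, each day takes time polynomial in $T$ and uses $O(\log 2T)$ minimum cuts.*

For Lipschitz errors in the plane, the first term is $(\Lambda/\alpha)\sqrt{SLd/T}\,\log^2(2T)$.

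**Theorem 2** (Score-free masks). *Let $L=1$. PLUM with the hole learner is valid and has the same computational guarantee. Under Assumption 1, if $\beta\neq D/3$, every reference with $S$ regimes and credit $B$ satisfies*

$$\mathrm{Gap}\lesssim\chi^{\min\{1/2,\ \beta/(D-\beta)\}}+\sqrt{\frac B{\alpha T}} .$$

*If $\beta=D/3$, the bound holds with the first term multiplied by $\log(2T)$.*

The proofs are in Appendices A and B.

## IV. Optimality

Let $\mathrm{Gap}^*$ be the infimum, over valid methods, of the worst Gap over streams satisfying Assumption 1 and references with $S$ regimes and credit $B$. The method may know every parameter, issue arbitrary masks and use unlimited computation.

**Theorem 3** (Lower bounds). *Suppose $B\ge\alpha(d-1)$. Put $\gamma=\beta/D$ if $L\ge2$, and $\gamma=\min\{1/2,\beta/(D-\beta)\}$ if $L=1$. Then*

$$\mathrm{Gap}^*\gtrsim\min\Big\{1,\ \chi^\gamma+\sqrt{\frac B{\alpha T}}\Big\}.$$

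*The hard streams have $(\Lambda,\beta)$-Hölder error fields. For $L=2$, the hard references are per-pixel thresholds.*

The proof is in Appendix C. The table summarizes the three theorems under this condition on $B$.

| Reference class | Smoothness | Exponent of $\chi$ | Ratio of upper to lower bound |
|---|---|---|---|
| Per-pixel rules, $L\ge2$ | any $\beta\le1$ | $\beta/D$ | $O(\log^2 2T)$ |
| Score-free masks | $\beta>D/3$ | $1/2$ | $O(1)$ |
| Score-free masks | $\beta=D/3$ | $1/2$ | $O(\log 2T)$ |
| Score-free masks | $\beta<D/3$ | $\beta/(D-\beta)$ | $O(1)$ |

**One bit of score changes the exponent.** Except when $(D,\beta)=(2,1)$, competing with two-bin rules is polynomially harder than competing with fixed regions. At a fine scale, only a small part of a fixed region is worth deciding on. A score can move this part from day to day, so that a decision must eventually be learned everywhere.

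**Regularity and credit are both needed.** The lower bound is a positive constant once $K\ge T$ or $B\ge\alpha T$. Neither restriction can simply be dropped.

## V. Conclusion

For Hölder error fields and references with bounded credit, exact control of the running worst-pixel risk is compatible with near-optimal trusted area at any resolution. This remains true with arbitrary scores, delayed feedback and unknown regime changes.

The results are worst-case and theoretical, and we report no experiments. The bounds become informative only when $T$ is large relative to $SKLd$, which can exceed the length of present satellite records. We have assumed a full cube with uniform area weights. The remaining logarithmic factors are open, as is the best dependence on $L$ when references are restricted to monotone thresholds.

## Appendix A: Proof of Theorem 1

Steps 1–4 adapt known arguments and apply to both learners. Steps 5–7 contain the main new argument.

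*Step 1 (validity).* If $\pi_t>0$, then $R_{t-d}>d$. The budget falls by at most one per day, so $R_t>0$. If $\pi_t=0$, then $R_t=R_{t-1}+\alpha$. Induction gives $R_t\ge0$, which is (1). It follows that

$$\sum_{t\le T}|R_t-R_{t-1}|\le2\alpha T. \tag{6}$$

Since $\mathrm{Gap}\le1$, we assume $\chi<1$ in the area bounds.

*Step 2 (from regret to area).* Let $\psi_t=\pi_t\lambda_t$ and

$$\mathrm{Reg}=\mathbb E\sum_t\big[\ell_t(\hat M_t)-(\psi_tr_t^*-\pi_tc_t^*)\big].$$

Averaging over the decision to issue the proposal gives

$$\mathbb E\big[|M_t|+\lambda_t(R_t-R_{t-1})\big]=\mathbb E\big[\lambda_t\alpha-\ell_t(\hat M_t)\big].$$

By (3), $\lambda_t\alpha=1$ whenever $\pi_t<1$. Hence

$$\lambda_t\alpha-\psi_tr_t^*+\pi_tc_t^*=1-\pi_t+\pi_tc_t^*-\psi_t(r_t^*-\alpha)\ge c_t^*-\psi_t(r_t^*-\alpha),$$

and therefore

$$T\,\mathrm{Gap}\le\mathrm{Reg}+\mathbb E\sum_t\lambda_t(R_t-R_{t-1})+\mathbb E\sum_t\psi_t(r_t^*-\alpha).$$

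Write $\lambda_t=\phi(R_{t-d})$, where $\phi$ is nonincreasing and $1/(\alpha W)$-Lipschitz. Monotonicity gives

$$\sum_t\phi(R_t)(R_t-R_{t-1})\le\int_0^{R_T}\phi\le\frac{d+2W}\alpha .$$

Replacing $\phi(R_t)$ by $\phi(R_{t-d})$ costs at most $2dT/W$, by (6).

The weight $\psi_t$ is also a $1/(\alpha W)$-Lipschitz function of $R_{t-d}$. It is known before day $t$, and $\psi_1=0$. By (A1), (2), summation by parts and (6),

$$\mathbb E\sum_t\psi_t(r_t^*-\alpha)\le\mathbb E\sum_t\psi_t(V_{t-1}-V_t)\le B\,\mathbb E\sum_{t<T}|\psi_{t+1}-\psi_t|\le\frac{2BT}W .$$

Substituting the value of $W$ yields

$$\mathrm{Gap}\le\frac{\mathrm{Reg}}T+\frac d{\alpha T}+4\sqrt{\frac{B+d}{\alpha T}}. \tag{7}$$

*Step 3 (delay and regimes).* By (A1), we may condition on the stream when bounding Reg. Suppose that for every $n\le2T$ and every rule $A$, the proposals of an $n$-round learner satisfy

$$\mathbb E\sum_{t\le n}\big[\ell_t(\hat M_t)-\ell_t(M_t(A))\big]\le C_0n^{1-\gamma}, \tag{8}$$

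where $1/q\le\gamma\le1/2$ and $C_0\ge K^\gamma$. The prices in (8) may depend on all earlier randomness.

For losses in an interval of length $c$, two-expert Hedge has expected regret at most $c\sqrt{n\ln2/2}$ [18, Theorem 2.2]. Here $c=1+1/\alpha$, so this is at most $\sqrt n/\alpha\le C_0n^{1-\gamma}$.

In one copy, descend from the root and stop at each interval on which the reference is constant. Use the Hedge bound at every visited interval, and use (8) where the descent stops. At level $i$, at most $\min\{2^i,2S\}$ intervals are visited. Since $n_0\le2T/d$,

$$\mathrm{Reg}\le2C_0d\sum_{i\ge0}\min\{2^i,2S\}(n_02^{-i})^{1-\gamma}\lesssim C_0T(Sd/T)^\gamma .$$

Also $d/(\alpha T)\le Kd/T<1$. Thus (7) gives

$$\mathrm{Gap}\lesssim C_0(Sd/T)^\gamma+\sqrt{B/(\alpha T)}. \tag{9}$$

It remains to prove (8) with $\gamma=1/q$ and $C_0\asymp(KL)^{1/q}\log^2(2T)$. The empty mask has regret at most $n$, which settles the case $n<L$.

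*Step 4 (perturbed leaders).* We use the potential form of the perturbed-leader analysis [19]. Fix a loss sequence and put $F_t=P-\sum_{i<t}\ell_i$. Its maximizer $a_t$ is almost surely unique. Define

$$G_t(b)=F_t(a_t)-F_t(b),\qquad\Xi_t=\max_b\big[\ell_t(a_t)-\ell_t(b)-G_t(b)\big].$$

With a common $P$ in all rounds, $\max F_{t+1}-\max F_t=\Xi_t-\ell_t(a_t)$. Summing over $t$ shows that every action $a$ satisfies

$$\sum_t\mathbb E\big[\ell_t(a_t)-\Xi_t\big]\le\sum_t\ell_t(a)+\mathbb E\big[\max P-P(a)\big]. \tag{10}$$

The $t$-th expectation depends only on $\ell_1,\dots,\ell_t$. In the actual run, $P$ is redrawn after these losses are determined, so this expectation is the conditional expectation given the past. Since (10) holds for every loss sequence, it applies to adaptive prices as well.

Split the loss into its risk and area terms, and assign $G_t/2$ to each. For tables, this gives $\Xi_t\le\Xi^r+\Xi^c$, where

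$$\Xi^r=\max_b\Big[\sup_{M_t(a_t)}g_t-\sup_{M_t(b)}g_t-\tfrac12G_t(b)\Big],$$

$$\Xi^c=\max_b\Big[\pi_t\big(|M_t(b)|-|M_t(a_t)|\big)-\tfrac12G_t(b)\Big].$$

*Step 5 (large sets are hard to remove).* Fix a table $a$ and a set $X\subseteq a$ with $1\le\#X\le N$. On the event $\{a_t=a\}$, let $\Gamma(X)=\min\{G_t(b):b\cap X=\emptyset\}$. We claim that

$$\Pr\big(\Gamma(X)<z\mid a_t=a\big)\le\frac{2Nz}{s\,\#X}\qquad(z\ge0). \tag{11}$$

Condition on $\eta_X=(\eta_x)_{x\in X}$, and let $x\in X$ have the smallest rate. Condition further on all noise except $E_x$. The event $\{a_t=a\}$ is then either impossible or of the form $\{Z_x>z_0\}$. In the latter case,

$$\Gamma(X)\ge\min\{G_t(b):x\notin b\}=Z_x-z_0 .$$

By memorylessness, $\Pr(Z_x-z_0<z\mid Z_x>z_0)\le\eta_xz$. This bound also holds when $z_0<0$. Hence

$$\Pr\big(a_t=a,\ \Gamma(X)<z\mid\eta_X\big)\le z\,\Big(\min_{x\in X}\eta_x\Big)\Pr(a_t=a\mid\eta_X).$$

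Increasing $Z_x$ for an item $x\in a$ keeps $a$ the leader. The last probability is therefore nonincreasing in each rate, while the minimum is nondecreasing.

Harris's inequality [20] states that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. The probability in (11) is thus at most

$$z\,\mathbb E\min_{x\in X}\eta_x=\frac zs\Big(1+\frac N{\#X}\Big),$$

which proves the claim.

*Step 6 (instability of the risk).* Condition on $a_t=a$. Write $g=g_t$, $M=M_t(a)$ and $r=\sup_Mg$. For $v\ge0$, let

$$X(v)=\{(Q,u_t(p_Q)):Q\subseteq M\text{ a cell},\ \sup\nolimits_Qg>v\},\qquad m(v)=\#X(v)/N .$$

The function $m$ is nonincreasing and right-continuous, and $m\ge1/N$ on $[0,r)$. The nonempty sets among

$$I_k=\{v\in[0,r):2^{-k-1}<m(v)\le2^{-k}\},\qquad0\le k<H,$$

therefore partition $[0,r)$ into intervals that contain their left endpoints $v_k$. Let $X_k$ be the smallest of the nested sets $X(v)$ with $v\in I_k$. Then $\#X_k/N\ge m(v_k)/2$.

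If $\sup_{M_t(b)}g\le v$ for some $v\in I_k$, then $b\cap X_k=\emptyset$. Consequently,

$$r-\sup_{M_t(b)}g\le\sum_{k:\,b\cap X_k=\emptyset}|I_k| .$$

This sum has at most $H$ terms, and $G_t(b)\ge\Gamma(X_k)$ for each of them. Thus

$$\Xi^r\le\sum_k\Big(|I_k|-\frac{\Gamma(X_k)}{2H}\Big)_+ .$$

For $Y\ge0$, we have $\mathbb E(h-Y)_+=\int_0^h\Pr(Y<z)\,dz$. By (11) and $\kappa=8H/s$,

$$\mathbb E[\Xi^r\mid a_t=a]\le\int_0^r\omega(v)\,dv,\qquad\text{where }\ \omega(v)=\min\Big\{1,\frac{\kappa(v-v_k)}{m(v_k)}\Big\}\ \text{ on }I_k. \tag{12}$$

*Step 7 (the rounding cancels this instability).* Each step of (5) preserves the integral and keeps the values in $[0,1]$. Hence $\mathbb E_\xi|\hat M_t|=|M|$.

Put $\delta_j=\kappa\varepsilon_{j-1}N_j$. The first term in (5) is at most $\delta_j$. On a cube $Q$ of depth $j$, it follows that

$$f_1\le1-\omega_Q+\sum_{i=1}^j\delta_i . \tag{13}$$

Add a last interval $I_H=[r,\varepsilon_0)$, with $v_H=r$ and $\omega(v)=1$ on it. Take $v\in I_k$ with $\varepsilon_j\le v-v_k<\varepsilon_{j-1}$ for some $j\in[J]$. If $g(p)>v$, then $g>v_k$ throughout the cube $Q$ of depth $j$ that contains $p$.

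For $k<H$, this gives $|M\cap Q|\le m(v_k)$. For $k=H$, it gives $M\cap Q=\emptyset$. In both cases $\omega_Q\ge\omega(v)$, so (13) yields

$$\sup_{\{g>v\}}f_1\le1-\omega(v)+\sum_{i=1}^j\delta_i .$$

When $v-v_k<\varepsilon_J$, we use the trivial bound $\sup f_1\le(1-\omega(v))+1$.

The proposal meets $\{g>v\}$ with probability $\sup_{\{g>v\}}f_1$. Integrating over the at most $H+1$ intervals gives

$$\mathbb E_\xi\sup_{\hat M_t}g\le r-\int_0^r\omega(v)\,dv+\mathcal E,\qquad\mathcal E=(H+1)\Big(\varepsilon_J+\kappa\sum_{j=1}^JN_j\varepsilon_{j-1}^2\Big).$$

The integral here is exactly the one in (12). Therefore

$$\mathbb E\,\ell_t(\hat M_t)\le\mathbb E\big[\ell_t(a_t)-\Xi^r\big]+\mathcal E. \tag{14}$$

*Step 8 (instability of the area).* Fix all noise except $\zeta$, and write $a(\zeta)$ for the leader. The table $b$ attaining $\Xi^c$ maximizes the supermodular function $F=F_t+2\pi_t|M_t(\cdot)|$. The table $b'=a(\zeta+2)$ is almost surely the unique maximizer of $F'=F_t+2\,\#(\cdot)/N$. The difference $F'-F$ is nondecreasing under inclusion. As in [21],

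$$F'(b\cup b')-F'(b')\ge F(b\cup b')-F(b')\ge F(b)-F(b\cap b')\ge0 ,$$

so $b\subseteq b'$.

With $c(\zeta)=|M_t(a(\zeta))|\in[0,1]$, we obtain $\Xi^c\le\pi_t(c(\zeta+2)-c(\zeta))$. Averaging over $\zeta\in[0,s]$ gives

$$\mathbb E\,\Xi^c\le\frac{\pi_t}s\,\mathbb E\Big(\int_s^{s+2}c-\int_0^2c\Big)\le\frac2s. \tag{15}$$

*Step 9 (comparison with an arbitrary rule).* Given a rule $A$, let $\bar a=\{(Q,l):(p_Q,l)\in A\}$. Every cell of $M_t(\bar a)$ meets $M_t(A)$, so

$$\sup_{M_t(\bar a)}g_t\le\sup_{M_t(A)}g_t+\varepsilon_J .$$

The area $|M_t(\bar a)|$ is an average of $N$ independent indicators and has mean $|M_t(A)|$. Its mean absolute deviation is at most $N^{-1/2}$. Since $0\le\pi_t\le1$,

$$\mathbb E\big[\ell_t(\bar a)-\ell_t(M_t(A))\big]\le\varepsilon_J+N^{-1/2},$$

even though the prices may depend on the points $p_Q$.

Next,

$$\mathbb EZ_x=s\,\mathbb E\frac1{1+NE_x'}\le\frac sN\big(1+\ln(N+1)\big)\le\frac{2sH}N .$$

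As $P\ge0$, this gives $\mathbb E[\max P-P(\bar a)]\le3sLH$. Combining (10), (14) and (15), the left side of (8) is at most

$$3sLH+n\big(\mathcal E+2/s+\varepsilon_J+N^{-1/2}\big).$$

Since $q\ge2$, the sequence $N_j\varepsilon_j^2$ is nondecreasing and at least one. Together with $NL\le n$ and $s=Hn\varepsilon_J/L$, this implies

$$\kappa\sum_{j=1}^JN_j\varepsilon_{j-1}^2\le4\kappa JN\varepsilon_J^2\le32J\varepsilon_J,\qquad\frac1s\le\varepsilon_J,\qquad N^{-1/2}\le\varepsilon_J .$$

The regret is therefore $O(H^2n\varepsilon_J)$. By the choice of $J$, we have $\varepsilon_J\le2(KL/n)^{1/q}$ and $H\le\log_2(2n)$. This proves (8), and (9) gives the area bound.

*Step 10 (computation).* Encode a table by binary variables $x_k$. Each past risk term has the form $\max_kh_kx_k$, where after sorting $h_1\ge\dots\ge h_N\ge h_{N+1}=0$. It equals the minimum of $\sum_k(h_k-h_{k+1})z_k$ over binary $z$ satisfying $z_k\ge x_k$ and $z_k\ge z_{k-1}$, with $z_0=0$.

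Finding the leader thus means maximizing a linear function of $O(n^2)$ binary variables under pairwise order constraints. This is a maximum-weight closure problem, which one minimum cut solves [22]. Only $O(\log2T)$ learners are active on any day. ∎

## Appendix B: Proof of Theorem 2

By Steps 1–3 of Appendix A, validity holds, and it suffices to prove (8) with $\gamma=\gamma_0$ and $C_0\asymp K^{\gamma_0}$. An extra factor $\log(2T)$ is allowed when $q=3$. The case $n<K$ is immediate.

*Step 1 (the sum over scales).* Since $\varepsilon_{j-1}\le2\varepsilon_j$,

$$\Theta\lesssim\sqrt{nK}\Big(\sum_{j\le J:\,\varepsilon_j>1}\varepsilon_j^{(1-q)/2}+\sum_{j\le J:\,\varepsilon_j\le1}\varepsilon_j^{(3-q)/2}\Big),\qquad\varepsilon_J\asymp(K/n)^{\gamma_0}.$$

The first sum is $O(1)$. The second is $O(1)$ for $q<3$, $O(\log2n)$ for $q=3$, and $O(\varepsilon_J^{(3-q)/2})$ for $q>3$. Hence $\Theta\lesssim n(K/n)^{\gamma_0}$, with the extra logarithm at $q=3$.

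If $\Theta>n/2$, the empty mask has regret at most $2\Theta$, and we are done. Assume from now on that $\Theta\le n/2$.

*Step 2 (the surrogate loss).* The mask $M(a)$ is the union of the alive cubes of depth $J$. Therefore $\ell_t(M(a))\le\tilde\ell_t(a)+\varepsilon_J$.

Conversely, given a mask $M$, let $a$ consist of the maximal cubes of depth at most $J$ that are disjoint from $M$. Every alive cube then meets $M$, and $M(a)\supseteq M$. Hence $\tilde\ell_t(a)\le\ell_t(M)$ for all $t$.

At a cost of $n\varepsilon_J$, it is thus enough to bound the regret for $\tilde\ell$. As in Step 4 of Appendix A, we fix the loss sequence.

*Step 3 (an optimal mask has few holes).* Let $a^\circ$ minimize $\sum_t\tilde\ell_t$, and let $k_j$ be its number of holes of depth $j$. If all $\pi_t$ vanish, choose $a^\circ$ with no holes.

Otherwise, fix $j\ge1$ and remove all holes of depth $j$. The area grows by $k_j/N_j$. Each newly alive cube lies inside a cube of depth $j-1$ that was already alive. So $\rho_t$ grows by at most $\pi_t\varepsilon_{j-1}$, however many holes are removed. Optimality forces $k_j/N_j\le\varepsilon_{j-1}$.

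In all cases, $k_j\le\nu_jN_j$ for $0\le j\le J$. Since $\max P\le\zeta$,

$$\mathbb E\big[\max P-P(a^\circ)\big]\le\sqrt n+\sum_j\nu_jN_js_j=\sqrt n+\Theta. \tag{16}$$

*Step 4 (instability).* Split $\Xi_t\le\Xi^r+\Xi^c$ as before, now with $\rho_t$ as the risk term. The action attaining $\Xi^c$ is the leader for $\zeta+2\pi_t$. The calculation in (15) gives $\mathbb E\,\Xi^c\le2/\sqrt n$.

Condition on $a_t=a$. If $\rho_t(a)=0$, then $\Xi^r=0$. Otherwise take an alive cube attaining $\rho_t(a)$, and let $Q_0\supset Q_1\supset\cdots$ be its chain of ancestors, ending at that cube. None of them is a hole of $a$.

If $\rho_t(b)<\rho_t(a)$, then some $Q_j$ is a hole of $b$, and

$$\rho_t(a)-\rho_t(b)\le h_j:=\min\{\varepsilon_{j-1},\rho_t(a)\}.$$

For $j\ge1$, this holds because $Q_{j-1}$ is alive in $b$. For $j=0$, it holds because $\rho_t(a)\le\varepsilon_0\le\varepsilon_{-1}$.

Let $\Gamma_j=\min\{G_t(b):Q_j\in b\}$, so that $\Xi^r\le\sum_j(h_j-\Gamma_j/2)_+$. Given all noise except $Z_{Q_j}$, the event $\{a_t=a\}$ is either impossible or of the form $\{Z_{Q_j}>z_0\}$, with $\Gamma_j=Z_{Q_j}-z_0$. Memorylessness gives $\Pr(\Gamma_j<z\mid a_t=a)\le z/s_j$. Using $h_j^2\le\varepsilon_{j-1}\nu_j(1+\rho_t(a))$, we get

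$$\mathbb E[\Xi^r\mid a_t=a]\le\sum_j\frac{h_j^2}{s_j}\le\big(1+\rho_t(a)\big)\frac\Theta n. \tag{17}$$

*Step 5 (closing the bound).* Put $\bar\rho=\frac1n\sum_t\mathbb E\rho_t(a_t)$. By (10), (16) and (17),

$$\sum_t\mathbb E\tilde\ell_t(a_t)-\sum_t\tilde\ell_t(a^\circ)\le(2+\bar\rho)\Theta+3\sqrt n .$$

The action whose only hole is $\Omega$ has loss zero, so the left side is at least $n\bar\rho-n$. Since $\Theta\le n/2$, it follows that $\bar\rho\le10$. The regret for the true loss is therefore at most $12\Theta+3\sqrt n+n\varepsilon_J$. Step 1 now gives (8).

For the computation, use the indicators of alive cubes as variables. Their only constraint is that an alive cube has an alive parent. The indicator of a hole is the parent's variable minus its own, where the parent of the root has value one. There are $O(n^{3/2})$ cubes, because $1\le q\gamma_0\le3/2$. The reduction in Step 10 of Appendix A applies. ∎

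## Appendix C: Proof of Theorem 3

Fix a valid method. We prove the two terms separately. The first uses Assouad's method [23].

*Step 1 (bumps).* Choose a depth $j$ with $\varepsilon_j\le1/(8D)$, to be specified in Step 5. Put

$$N=N_j,\qquad\epsilon=\frac{\varepsilon_j}{2D},\qquad h=\alpha\epsilon,\qquad k=\lfloor\epsilon N/4\rfloor .$$

We have $\epsilon N=K\varepsilon_j^{1-q}/(2D)\ge4$, so $\epsilon/8\le k/N\le\epsilon/4$.

For a cube $Q$ of depth $j$ with center $z_Q$, define

$$\varphi_Q(p)=\big(1-(2^{j+1}\|p-z_Q\|_\infty)^D\big)_+ .$$

This function vanishes outside $Q$, takes values in $[0,1]$ and is $2^{j+1}D$-Lipschitz. Hence $h\varphi_Q$ is $(\Lambda,\beta)$-Hölder. For $p$ uniform in $Q$, the value $\varphi_Q(p)$ is uniform on $[0,1]$. Every mask therefore satisfies

$$|M\cap Q|\le v_Q/N,\qquad\text{where }v_Q=\sup_M\varphi_Q. \tag{18}$$

*Step 2 (the stream).* A *group* consists of $2k$ cubes of depth $j$, arranged in $k$ pairs. If $L=1$, use a single group and put $G=1$.

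If $L\ge2$, take $\lfloor N/(2k)\rfloor$ disjoint families of $2k$ cubes, and form one group for each family and each bin $l\in\{2,\dots,L\}$. The number $G$ of groups then satisfies $Gk\ge NL/8$. While a group is active, $u_t=l$ on its cubes and $u_t=1$ elsewhere.

Divide time into blocks of $d$ days, and into at most $S$ regimes of $n=\lceil T/(dS)\rceil$ blocks, truncating at day $T$. Within a regime, activate the groups cyclically, one per block.

For each regime, group and pair $(Q,Q')$, draw an independent uniform sign $\sigma_Q=-\sigma_{Q'}$. Let

$$\theta=\min\Big\{\frac12,\sqrt{\frac{Gk}{8n}}\Big\},\qquad\underline e=\alpha-\frac{h(1-\theta)}2 .$$

In each block, independently draw a cube $Q$ of the active group with probability $(1+\theta\sigma_Q)/(2k)$. Set $e_t=\underline e+h\varphi_Q$ throughout the block. These fields take values in $[0,1]$.

For fixed signs, let the reference trust everything except the active cubes of sign $+1$. This is one rule per regime, and for $L=2$ it is a per-pixel threshold. Its area is $1-k/N$. Its risk is $\underline e$ or $\underline e+h$, with mean $\alpha$.

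Let $d_t$ be the number of days after $t$ in its untruncated block, with $d_0=0$. The process

$$V_t=d_t(r_t^*-\alpha)+(d-1)(\alpha-\underline e)$$

satisfies (2) with equality and lies in $[0,(d-1)h]\subseteq[0,B]$. So the reference has credit $B$.

*Step 3 (pricing the constraint).* Put $\lambda=2k/(Nh)\le1/(2\alpha)$. Given the signs, $M_t$ is independent of $e_t$, since no feedback from the current block has arrived. Validity therefore gives

$$\mathbb E\sum_t|M_t|\le\mathbb E\sum_t\mathcal L_t(M_t),\qquad\mathcal L_t(M)=|M|-\lambda\big(\mathbb E[r_t(M)\mid\sigma]-\alpha\big).$$

For nonempty $M$, summing over the active group,

$$\mathbb E[r_t(M)\mid\sigma]=\underline e+\frac h{2k}\sum_Q(1+\theta\sigma_Q)v_Q,\qquad|M|\le1-\frac{2k}N+\frac1N\sum_Qv_Q ,$$

where the inequality uses (18). Consequently,

$$\mathcal L_t(M)\le1-\frac kN-\frac\theta N\sum_{(Q,Q')}\big[1+\sigma_Q(v_Q-v_{Q'})\big]. \tag{19}$$

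This also holds for $M=\emptyset$, with all $v_Q=0$, because $\mathcal L_t(\emptyset)=\lambda\alpha\le1/2\le1-2k/N$.

*Step 4 (the signs cannot be learned).* Fix a day and an active pair, and condition on all other signs. At most $n/G$ earlier blocks depend on the sign of this pair. Each contributes Kullback–Leibler divergence

$$\frac\theta k\ln\frac{1+\theta}{1-\theta}\le\frac{4\theta^2}k$$

between the two values of the sign. The total is at most $1/2$. By Pinsker's inequality, the two laws of the method's observations are within total variation $1/2$.

Since $v_Q-v_{Q'}\in[-1,1]$, each bracket in (19), evaluated at $M_t$, has mean at least $1/2$. Averaging over the signs shows that some fixed choice of signs has

$$\mathrm{Gap}\ge\frac{\theta k}{2N}\ge\frac{\theta\varepsilon_j}{32D}. \tag{20}$$

*Step 5 (choice of scale).* Let $\bar\chi=\min\{1,\chi\}$, so that $n\le2KL/\bar\chi$. Then

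$$\theta^2\gtrsim\min\{1,\bar\chi\varepsilon_j^{-q}\}\quad(L\ge2),\qquad\theta^2\gtrsim\min\{1,\bar\chi\varepsilon_j^{1-q}\}\quad(L=1).$$

For any $\tau\in(0,1]$, some depth satisfies $\tau/(16D)<\varepsilon_j\le\tau/(8D)$.

For $L\ge2$, take $\tau=\bar\chi^{1/q}$. Then $\theta\gtrsim1$, and (20) gives $\mathrm{Gap}\gtrsim\bar\chi^{\beta/D}$.

For $L=1$, the choice $\tau=\bar\chi^{1/(q-1)}$ gives $\mathrm{Gap}\gtrsim\bar\chi^{\beta/(D-\beta)}$. The choice $\tau=1$ gives $\mathrm{Gap}\gtrsim\bar\chi^{1/2}$.

In all cases, $\mathrm{Gap}^*\gtrsim\bar\chi^\gamma$.

*Step 6 (credit).* Let $m=\min\{T,\lfloor B/(2\alpha)\rfloor+1\}$. Use $\lfloor T/m\rfloor$ blocks of $m$ days. In block $i$, set $e_t\equiv\alpha(1+\sigma_i)$, where the $\sigma_i$ are independent uniform signs. Set $e_t\equiv0$ on any remaining days.

The reference that always trusts $\Omega$ has area one and credit $2\alpha(m-1)\le B$. This is witnessed by $V_t=d_t(r_t^*-\alpha)+(m-1)\alpha$, where $d_t$ counts the days left in the block and is zero outside the blocks.

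Each empty mask saves at most $2\alpha$ of risk, and a nonempty mask saves none. By validity at the end of the last block, the method issues at least $\frac m2(\sum_i\sigma_i)_+$ empty masks. Khintchine's inequality, $\mathbb E|\sum_{i\le n}\sigma_i|\ge\sqrt{n/2}$, shows that their expected number is $\gtrsim\sqrt{mT}$. Hence

$$\mathrm{Gap}^*\gtrsim\sqrt{m/T}\gtrsim\min\big\{1,\sqrt{B/(\alpha T)}\big\}.$$

Together with Step 5, this proves the theorem. ∎
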